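# One-Hot Encoding Without Clustering: Near-Isometries Make Room for Any Robust Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Class rectification post-processes an embedding so that the class means lie on coordinate axes. Its known guarantees require the classes to sit in disjoint cones already, and they do not bound how much distances change. We remove the first restriction and supply the optimal bound.

Our main theorem says that high-dimensional space has spare coordinates. A random homeomorphism of $\mathbb R^N$ that changes every distance by a factor of at most $1+\eta$ can send each point of the unit ball, with high probability, to within $O(e^{-c_\eta N/(m+\log N)})$ of a fixed subspace of codimension $m$. Linear maps reach only $\sqrt{m/N}$, and our exponent has the optimal order when $m\ge\log N$.

Consequently, every Lipschitz probe with few outputs is nearly a block of coordinates of a well-conditioned invertible map. Also, if any classifier is right with margin $\gamma$ on two thirds of each class, then a norm-preserving homeomorphism makes the class means exactly orthogonal and turns the classifier into reading the largest coordinate, outside a set of small mass. Under a mild condition on the dimension, the distortion is the optimal $O(1/\gamma)$, however the classes are nested or linked. No dimensions are added.

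## 1 Introduction

An embedding is easier to interpret when some of its coordinates have a stated meaning. The paper *One-Hot Encoding Strikes Back* (hereafter the ICR paper) obtains such coordinates by post-processing. It freezes a learned embedding and applies a norm-preserving map that puts the $k$ class means on $k$ coordinate axes. Its methods, ICR and DCR, build on the graded rotations of Dev et al. (2021) and Aboagye et al. (2023). ICR is continuous and is shown to converge for two classes in disjoint cones. DCR handles $k$ well-separated cones but is discontinuous.

This leaves a basic question open. *Which meanings can be given to coordinates by an invertible map of the embedding space, and how much must distances change?* A map of small distortion loses no information and keeps neighbors close. Each of its coordinates is a Lipschitz function of the input. We show that in high dimension, for a modest number of coordinates, this is essentially the only constraint.

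Topology suggests otherwise. A homeomorphism cannot linearly separate nested or linked classes (Dupont et al., 2019; Ren & Lim, 2026). The usual remedy is to append empty coordinates (Zhang et al., 2020; Yang et al., 2026), and the bi-Lipschitz extension theorem of Mahabadi et al. (2018) also adds dimensions.

One can instead give up a set of small measure (Brenier & Gangbo, 2003; Ruiz-Balet & Zuazua, 2023), but these approximation theorems do not keep the distortion bounded as the error shrinks. The closest quantitative result we know is the implicit function theorem of Azzam & Schul (2012). It straightens the fibers of a Lipschitz map exactly on a set of positive measure. It needs a nondegeneracy hypothesis, and its constants depend on the dimension.

We prove three theorems, with accompanying lower bounds.

1. **Empty coordinates can be manufactured.** A random near-isometry, chosen without seeing the data, makes $m$ coordinates of a point exponentially small with high probability (Theorem 1).
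2. **Any Lipschitz probe can be written into them.** An $L$-Lipschitz map to $\mathbb R^m$ becomes the first $m$ coordinates of a homeomorphism of distortion at most $36\max(1,L)$, up to exponentially small error and with high probability (Theorem 2).
3. **Robust classification is enough for rectification.** No clustering is needed, and the distortion is of the order of the inverse margin (Theorem 3).

For a finite set of at most $e^{c_\eta N}$ points known in advance, the first statement follows easily from a random projection and Kirszbraun's extension theorem. That argument gives no exponential bound for a fresh point or a continuous distribution.

Our construction is a chain of graded rotations that share one block of coordinates. Several ingredients are borrowed. Logarithmic grading goes back to John (1961), and oscillation at rapidly shrinking scales to Nash (1954). Hiding a message in the periodic fine structure of a signal is the principle of Chen & Wornell (2001). Kovalev (2026) uses randomly shifted periodic coordinate changes for dimension reduction by bi-Hölder maps. Writing a function into empty coordinates by a shear is due to Klee (1955). The new points are a quarter turn that empties a block almost isometrically, and a way to compose arbitrarily many such turns without accumulating distortion.

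**Example uses.** Color the concentric spheres of radii $\gamma,2\gamma,\ldots\le1$ alternately red and blue, and put any distribution on them. No homeomorphism makes the colors linearly separable. Apply Theorem 2 to $\eta$ times the distance from the red set. After a map of distortion $1+O(\eta)$, a threshold on one coordinate recovers the color on 99% of the mass. Here $\gamma$ may be as small as $e^{-c_\eta N/\log N}$, and the same holds for any two subsets of the ball at distance $\gamma$.

Theorem 1 also gives an autoencoder through $\mathbb R^{N-m}$. Its encoder and decoder are $(1+\eta)$-Lipschitz, and its error on each point of the ball is exponentially small with high probability. In the worst-case setting of stable manifold widths (Cohen et al., 2022), the Borsuk–Ulam theorem forces an error of at least $1$.

## 2 Algorithmic Framework

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $C,c$ denote positive absolute constants that may change between occurrences, and subscripts indicate dependence on a parameter. A homeomorphism is *$(L,M)$-bi-Lipschitz* if it is $L$-Lipschitz and its inverse is $M$-Lipschitz. Its *distortion* is the least such product $LM$.

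For $x\in\mathbb R^N$, let $s(x)$ be its first $m$ coordinates and $t(x)$ the rest. If $h$ is $L$-Lipschitz, the *shear* $(s,t)\mapsto(s+h(t),t)$ is $(1+L,1+L)$-bi-Lipschitz. Scalar functions act entrywise on vectors, and $\odot$ is the entrywise product.

**A nearly empty feature.** Fix a small $\varepsilon>0$. Lemma 5 provides $\alpha=\alpha(\varepsilon)>0$ such that, for each integer $b\ge m/\alpha$, some $b\times m$ matrix $A$ with orthonormal columns satisfies

$$\|A_S\|\le\varepsilon\quad\text{for every set $S$ of at most $\alpha b$ rows.}\tag{1}$$

Set

$$\rho=\sqrt\varepsilon,\qquad R=\varepsilon\sqrt{\alpha b},\qquad r=\rho R.$$

For $t\in\mathbb R^b$, define

$$f(t)=\sqrt2\,A^\top\sin t,\qquad J(t)=Df(t)^\top=\sqrt2\,\mathrm{diag}(\cos t)A.$$

Call $t$ *typical* if

$$|f(t)|\le\varepsilon r\qquad\text{and}\qquad\|J(t)^\top J(t)-I\|\le\varepsilon.$$

For random $t$, the feature $f(t)$ has size about $\sqrt m$. Yet moving each entry of $t$ by a small part of a period can change $f(t)$ by a multiple of $\sqrt b$. We use this unoccupied range as storage.

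**The quarter turn.** Take a smooth $\kappa:\mathbb R\to[-2\varepsilon,2\varepsilon]$ with $0\le\kappa'\le1$ and $\kappa(y)=y$ for $|y|\le\varepsilon$. On $\mathbb R^m\times\mathbb R^b$, define the vector field

$$v(s,t)=\big(-f(t),\ \sqrt2\cos t\odot\kappa(As)\big).$$

Near a typical $t$, its flow approximately rotates the pair $(s,f(t))$. At time $\pi/2$, the old $s$ has moved into $f(t)$ and the new $s$ is small.

**Grading.** Let $\chi(u)=1$ for $u\le50$ and $\chi(u)=0$ for $u\ge1/(4\rho)$, with $\chi$ affine in $\log u$ in between. Algorithm 1 repeats the turn at shrinking scales, each time against a new block.

**Algorithm 1** FreeCoordinates$(m,n,b,\varepsilon)$

1. Split the coordinates into $s\in\mathbb R^m$, blocks $t_1,\ldots,t_n\in\mathbb R^b$, and an unused remainder. Set $r_j=\rho^{j-1}$ and $w_j=r_j/r$.
2. Draw $\xi_1,\ldots,\xi_n$ uniformly from $[0,2\pi]^b$. Let $v_j$ be the field $w_j\,v(s/w_j,\ t_j/w_j+\xi_j)$ in the coordinates $(s,t_j)$, and zero in the others.
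3. Let $G_1$ be the set where $|s|\le1$ and every $t_j/w_j+\xi_j$ is typical.
4. For $j=1,\ldots,n$, let $T_j$ be the time-$\pi/2$ flow of $\chi(\mathrm{dist}(x,G_j)/r_j)\,v_j(x)$, and set $G_{j+1}=T_j(G_j)$.
5. Return $G=G_1$ and $\Phi=T_n\circ\cdots\circ T_1$.

**Rectification.** We model the classes as Borel probability measures $P_1,\ldots,P_k$ on the unit sphere of $\mathbb R^d$, with $k\ge2$. They may be empirical or population distributions, and they may overlap. Appendix B.2 specifies each step below.

**Algorithm 2** Rectify$(P_1,\ldots,P_k,\text{ classifier})$

1. Project the sphere stereographically.
2. Free $O(\log k)$ coordinates with Algorithm 1.
3. Write a short code for the predicted label into them, and stretch it to unit length.
4. Move the $k$ resulting clusters near $e_1,\ldots,e_k$ and return to the sphere.
5. Apply one graded rotation around each $e_j$ to put the means exactly on the axes.

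### 2.1 Properties of FreeCoordinates and Rectify

The appendices contain full proofs of the results sketched here.

**Theorem 1 (Free coordinates).** *For each $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. Let $m,n\ge1$ be integers, let $\delta\in(0,1)$, and suppose*

$$N\ge C_\eta\,n\,\big(m+\log(n/\delta)\big).$$

*Then Algorithm 1, with suitable $b$ and $\varepsilon$, returns a random closed set $G$ and a homeomorphism $\Phi$ of $\mathbb R^N$ such that:*

1. *$\Phi$ is $(1+\eta,1+\eta)$-bi-Lipschitz and moves no point farther than $C_\eta$;*
2. *$|s(\Phi(x))|\le2^{-n}$ for all $x\in G$;*
3. *$\Pr[x\in G]\ge1-\delta$ for every $x$ with $|s(x)|\le1$.*

*Proof sketch.* On $G$, each turn shrinks the bound on $|s|$ by the factor $\rho$. The difficulty is that distortions could multiply. Two facts prevent this. First, each turn is supported where all earlier turns were complete, so a point undergoes at most one partial turn. Second, a complete turn moves almost all of a perturbation of $s$ into a block that is never touched again. The errors of the complete turns therefore have a bounded sum. $\square$

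**Theorem 2 (Lipschitz maps are coordinates).** *In the setting of Theorem 1, let $g:\mathbb R^N\to\mathbb R^m$ be $L$-Lipschitz. Put $\bar L=\max(1,L)$ and $\mu=(1+\eta)(1+2\min(1,L))$. There is a $(\bar L\mu,\mu)$-bi-Lipschitz homeomorphism $F$ of $\mathbb R^N$ with*

$$|s(F(x))-g(x)|\le3\bar L\,2^{-n}\qquad\text{for all }x\in G.$$

*Moreover, a $(1+\eta)$-Lipschitz decoder recovers each $x\in G$ from $t(F(x))$ to within $2^{1-n}$.*

*Proof.* The decoder is $h(t)=\Phi^{-1}(0,t)$. Theorem 1 gives $|h(t(\Phi(x)))-x|\le2^{1-n}$ on $G$. Let $F$ be $\Phi$ followed by

$$(s,t)\mapsto\big(\bar Ls+g(h(t)),\ t\big).$$

This is the shear by the $2\min(1,L)$-Lipschitz map $g\circ h/\bar L$, followed by scaling $s$ by $\bar L$. The Lipschitz bounds follow, and the error on $G$ is at most $(\bar L+2L)2^{-n}$. $\square$

For rectification, we replace the cone assumption of the ICR paper by the following.

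**Assumption 1.** *For some $\gamma\in(0,1/2]$, there are closed subsets $X_1,\ldots,X_k$ of the sphere, at mutual distance at least $\gamma$, with $P_j(X_j)\ge2/3$ for every $j$.*

Given any classifier, one can take $X_j$ to be the points whose open $\gamma$-neighborhood receives label $j$. Nothing is assumed about the shape of these sets or about the initial class means.

**Theorem 3 (Rectification without clustering).** *Let Assumption 1 hold, let $\delta\in(0,1/100]$, and put $\ell=\log(k\log(2/\gamma)/\delta)$. If $d\ge\max(k,C\ell)$, there are a norm-preserving homeomorphism $F$ of $\mathbb R^d$ and a set $E$ with $\sum_jP_j(E)\le\delta$ such that:*

1. *$\int F\,dP_j=c_je_j$ with $c_j\ge1/10$, for every $j$;*
2. *$F$ maps $X_j\setminus E$ to within angle $40^\circ$ of $e_j$;*
3. *$F$ has distortion at most $C\gamma^{-1-C\ell/d}$, which is $O(1/\gamma)$ when $d\ge\ell\log(1/\gamma)$.*

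After $F$, the Rocchio rule (nearest normalized class mean) selects the largest of the first $k$ coordinates, and it returns $j$ on $X_j\setminus E$. Orthogonality already requires $d\ge k$. So for fixed $\delta$, the other conditions on $d$ hold automatically unless $\gamma<e^{-ck/\log k}$.

*Proof sketch.* Once $|s|\ll\gamma$, the classes are separated in the remaining coordinates. A shear of bounded distortion then writes a label code of length about $\gamma$ into $s$. Stretching it to length $1$ costs the factor $1/\gamma$. Misclassified mass displaces the means, and Brouwer's theorem chooses final rotations that cancel this displacement exactly. $\square$

## 3 Lower Bounds

We now test each theorem against what any map could achieve.

**Proposition 4.**

*(a) If a $(2,2)$-bi-Lipschitz homeomorphism of $\mathbb R^N$ sends half the volume of the unit ball into $\{|s|\le2^{-n}\}$, then $N\ge mn/4$.*

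*(b) Suppose a norm-preserving homeomorphism of distortion $D$ sends mass at least $p$ of each $P_j$ to within $40^\circ$ of $e_j$. Then there are closed sets $X_j$ at mutual distance at least $1/(6D)$ with $P_j(X_j)\ge p$.*

*(c) Let $d\ge3$ and $\gamma=1/(2q)$ for a positive integer $q$. There are two classes with $\gamma$-separated supports for which every map as in (b), with $p=3/5$, has $D\ge c\gamma^{-1-1/(d-2)}$.*

By (a), Theorem 1 is optimal up to $C_\eta$ whenever $m\ge\log(n/\delta)$. By (b), the bound $O(1/\gamma)$, applied with the best available margin, is optimal on *every* instance, up to the loss $\delta$ in accuracy. By (c), that bound requires $d\ge c\log(1/\gamma)$ in general.

*Proof.* (a) Let $\omega_N$ be the volume of the unit ball. The image of the set in question has volume at least $2^{-N-1}\omega_N$. It lies in the product of an $m$-ball of radius $2^{-n}$ and an $(N-m)$-ball of radius $2$. A product of two unit balls fits in a ball of radius $\sqrt2$, so the volume is at most $2^{-nm+3N/2}\omega_N$. Hence $nm\le5N/2+1\le4N$.

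(b) The closed $40^\circ$ caps are at distance $2\sin5^\circ>1/6$. The inverse of a norm-preserving map has Lipschitz constant at least $1$, so the map itself is $D$-Lipschitz. Take the preimages of the caps.

(c) The region $\Omega=\{x_1^2+x_2^2\ge1/4\}$ of the sphere has normalized area $(3/4)^{(d-2)/2}$. Cut it into $4q$ equal sectors by the polar angle of $(x_1,x_2)$. Let $P_1$ and $P_2$ be uniform on the sectors numbered $0$ and $2$ modulo $4$, respectively. Their supports are at distance at least $\sin(\pi/(4q))\ge\gamma$.

Let $F$ be an $(L,M)$-bi-Lipschitz map as in (b). The rotation $U$ by $\pi/q$ carries $P_1$ to $P_2$. Thus $|F(x)-F(Ux)|\ge1/6$ with $P_1$-probability at least $1/5$. Integrate along the arcs from $x$ to $Ux$. They have length at most $\pi/q$, and $P_1$ has density at most $4$ relative to the uniform measure on $\Omega$. So the norm $\|DF\|$ of the tangential derivative has average at least $q/(120\pi)$ on $\Omega$. In particular, $L\ge cq$.

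The tangential Jacobian is at least $\|DF\|M^{-(d-2)}$, and its average over the sphere is $1$. Therefore $M^{d-2}\ge cq(3/4)^{(d-2)/2}$, which gives $M\ge cq^{1/(d-2)}$. $\square$

The exceptional set $E$ is also necessary. Let $P_1$ be uniform on an equatorial band and $P_2$ uniform on two polar caps. The image of the band separates the images of the poles. It therefore meets every connected cap that contains both of them.

## 4 Conclusion & Discussion

Post-processing can produce one-hot class coordinates from any embedding that can be classified robustly. In high dimension, the necessary distortion is the inverse margin, up to a constant factor.

Theorem 2 also limits what such coordinates certify. A concept can occupy a coordinate, under a nearly isometric map, while the other coordinates still determine the input almost exactly. So coordinate alignment and small distortion do not imply that deleting the coordinate removes a bias. Sutter et al. (2025) show that causal abstraction becomes vacuous under unrestricted nonlinear alignment maps. Our result concerns read-outs rather than interventions, but it holds even for near-isometries.

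These are existence results. The proof gives $C_\eta=e^{O(1/\eta)}$, and we make no claim about running time or practical dimensions. We do not know whether $C_\eta$ can be polynomial in $1/\eta$, or whether $N\ge C_\eta(nm+\log(1/\delta))$ suffices. The accuracy $2/3$ is not optimized. It cannot be lowered to $1/2$, as two identical classes show.

## References

- *One-Hot Encoding Strikes Back: Fully Orthogonal Coordinate-Aligned Class Representations.* Manuscript.
- P. Aboagye et al. Interpretable debiasing of vectorized language representations with iterative orthogonalization. ICLR, 2023.
- J. Azzam and R. Schul. Hard Sard: quantitative implicit function and extension theorems for Lipschitz maps. GAFA, 2012.
- Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. Calc. Var. PDE, 2003.
- B. Chen and G. Wornell. Quantization index modulation. IEEE Trans. Inform. Theory, 2001.
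- A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Optimal stable nonlinear approximation. Found. Comput. Math., 2022.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
- S. Dev, T. Li, J. Phillips, and V. Srikumar. OSCaR: orthogonal subspace correction and rectification of biases in word embeddings. EMNLP, 2021.
- E. Dupont, A. Doucet, and Y. W. Teh. Augmented neural ODEs. NeurIPS, 2019.
- F. John. Rotation and strain. Comm. Pure Appl. Math., 1961.
- V. Klee. Some topological properties of convex sets. Trans. AMS, 1955.
- L. Kovalev. Dimension reduction by bi-Hölder maps. arXiv:2611.11482, 2026.
- Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. IEEE Trans. Inform. Theory, 2010.
- S. Mahabadi, K. Makarychev, Y. Makarychev, and I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. STOC, 2018.
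- J. Nash. $C^1$ isometric imbeddings. Ann. of Math., 1954.
- J. Ren and L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856, 2026.
- D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. SIAM Review, 2023.
- D. Sutter, J. Minder, T. Hofmann, and T. Pimentel. The non-linear representation dilemma. NeurIPS, 2025.
- X.-S. Yang, X. Zhou, and Q. Zhou. Relocation of compact sets in $\mathbb R^n$ by diffeomorphisms and linear separability of datasets in $\mathbb R^n$. arXiv:2604.21393, 2026.
- H. Zhang, X. Gao, J. Unterman, and T. Arodz. Approximation capabilities of neural ODEs and invertible residual networks. ICML, 2020.

## A The Quarter Turn

The first lemma is a known uncertainty principle (Lyubarskii & Vershynin, 2010). We include its short proof.

**Lemma 5.** *Let $0<\varepsilon\le1/4$, and let $\alpha\in(0,1)$ satisfy $\alpha\log(2e/\alpha)\le\varepsilon^2/64$. If $b\ge m/\alpha$, some $b\times m$ matrix with orthonormal columns satisfies (1).*

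*Proof.* Consider a $p\times m$ standard Gaussian matrix with $p\ge m$. Its largest singular value exceeds $\sqrt p+\sqrt m+u$ with probability at most $e^{-u^2/2}$. Its smallest is below $\sqrt p-\sqrt m-u$ with at most the same probability (Davidson & Szarek, 2001).

Apply these bounds with $u=\varepsilon\sqrt b/4$ to a $b\times m$ Gaussian matrix $\Gamma$ and to all its submatrices $\Gamma_S$ with $\lfloor\alpha b\rfloor$ rows. The total failure probability is at most $2(e/\alpha)^{\alpha b}e^{-\varepsilon^2b/32}<1$. Since $\sqrt\alpha\le\varepsilon/8$, some $\Gamma$ has smallest singular value at least $\sqrt b/2$ and all $\|\Gamma_S\|\le\varepsilon\sqrt b/2$. Take $A=\Gamma(\Gamma^\top\Gamma)^{-1/2}$. $\square$

In the rest of this appendix, $\varepsilon$ is below a sufficiently small absolute constant.

**Lemma 6.** *A uniform $t\in[0,2\pi]^b$ fails to be typical with probability at most $4\cdot9^m\exp(-\varepsilon^5\alpha b/32)$.*

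*Proof.* Take a $1/4$-net of the unit sphere of $\mathbb R^m$ with at most $9^m$ points. The norm of a linear or quadratic form is at most twice its largest absolute value on the net. Fix a net point $u$ and put $a=Au$, which is a unit vector.

By Hoeffding's inequality, $\langle u,f(t)\rangle=\sqrt2\sum_i a_i\sin t_i$ exceeds $\varepsilon r/2$ in absolute value with probability at most $2e^{-\varepsilon^2r^2/16}$. Here $r^2=\varepsilon^3\alpha b$.

Next, $u^\top(J^\top J-I)u=\sum_i a_i^2\cos2t_i$. At most $\alpha b$ indices have $a_i^2>1/(\alpha b)$. By (1), they contribute at most $\varepsilon^2\le\varepsilon/4$ in absolute value. The remaining indices have $\sum a_i^4\le1/(\alpha b)$. By Hoeffding's inequality, their contribution exceeds $\varepsilon/4$ in absolute value with probability at most $2e^{-\varepsilon^2\alpha b/32}$. A union bound finishes the proof. $\square$

**Lemma 7.** *The field $v$ is $2$-Lipschitz. If $|s|\le R$ and $|t-t_0|\le R$, then*

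$$\|Dv(s,t)-K(t_0)\|\le10\varepsilon,\qquad\text{where }K(t_0)=\begin{pmatrix}0&-J(t_0)^\top\\J(t_0)&0\end{pmatrix}.$$

*Proof.* We have

$$Dv=\begin{pmatrix}0&-J(t)^\top\\ \sqrt2\,\mathrm{diag}(\cos t\odot\kappa'(As))A&-\sqrt2\,\mathrm{diag}(\sin t\odot\kappa(As))\end{pmatrix}.$$

The off-diagonal part has norm at most $\sqrt2$, and the diagonal part has norm at most $2\sqrt2\varepsilon$. Thus $\|Dv\|\le2$.

A vector of length at most $R$ has at most $R^2/\varepsilon^2=\alpha b$ entries exceeding $\varepsilon$ in absolute value. So $\kappa'(As)=1$ outside at most $\alpha b$ rows. By (1), the lower left block is within $\sqrt2\varepsilon$ of $J(t)$. Hence $\|Dv-K(t)\|\le3\sqrt2\varepsilon$.

Likewise, the entries of $\cos t-\cos t_0$ are bounded by $\varepsilon$ outside at most $\alpha b$ rows, and by $2$ on those rows. Therefore $\|J(t)-J(t_0)\|\le\sqrt2(\varepsilon+2\varepsilon)$. Add the two bounds. $\square$

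**Lemma 8.** *Let $Q$ be the time-$\pi/2$ flow of $v$. Let $x_0=(s_0,t_0)$ with $|s_0|\le r$ and $t_0$ typical. Then:*

*(a) $|v(x)|\le2(r+|x-x_0|)$ for all $x$. A trajectory starting within $r$ of $x_0$ stays within $46r$ of $x_0$ until time $\pi/2$.*

*(b) If $|x-x_0|\le r$ and $DQ(x)(a,h)=(a',h')$, then*

$$|a'|\le C\varepsilon|a|+2|h|,\qquad\big||a'|^2+|h'|^2-|a|^2-|h|^2\big|\le C\varepsilon(|a|^2+|h|^2).$$

*(c) $|s(Q(x_0))|\le\rho r$.*

*Proof.* (a) We have $|v(x_0)|\le\varepsilon r+\sqrt2r\le2r$, and $v$ is $2$-Lipschitz. By Grönwall's inequality, $r+|x(\theta)-x_0|\le2re^{2\theta}<47r$ for $\theta\le\pi/2$.

(b) Since $47r\le R$, Lemma 7 applies along the whole trajectory with the fixed skew-symmetric matrix $K=K(t_0)$. The derivative $Y(\theta)$ of the flow solves $Y'=Dv\,Y$. Thus $Z=e^{-\theta K}Y$ satisfies $\|Z'\|\le10\varepsilon\|Z\|$ and $Z(0)=I$. It follows that

$$\|DQ(x)-e^{\pi K/2}\|\le e^{5\pi\varepsilon}-1\le C\varepsilon.$$

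The matrix $e^{\pi K/2}$ is orthogonal, and its upper left block is $\cos\big(\frac\pi2(J(t_0)^\top J(t_0))^{1/2}\big)$. By typicality, this block has norm at most $\pi\varepsilon/2$. Both inequalities follow.

(c) The trajectory of $(0,t_0)$ starts at speed at most $\varepsilon r$, so it moves at most $C\varepsilon r$. Apply (b) with $h=0$ along the segment from $(0,t_0)$ to $x_0$. This gives $|s(Q(x_0))|\le C\varepsilon r\le\sqrt\varepsilon\,r$. $\square$

## B Proofs of the Main Theorems

### B.1 Proof of Theorem 1

Take

$$b=\left\lceil\frac{32\,(m\log9+\log(4n/\delta))}{\varepsilon^5\alpha}\right\rceil,$$

where $\varepsilon$ will depend only on $\eta$. For large enough $C_\eta$ we have $N\ge m+nb$.

The set of pairs $(x,\xi)$ with $x\in G_1$ is closed. For fixed $x$, each $t_j/w_j+\xi_j$ is uniform modulo $2\pi$. Lemma 6 and a union bound give part 3. They also show that typical vectors exist, so $G_1$ is never empty. From now on, fix $\xi$.

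We use one elementary fact. Suppose a Lipschitz vector field has a derivative whose symmetric part has norm at most $\lambda$ almost everywhere. Then its time-$\theta$ flow is $(e^{\lambda\theta},e^{\lambda\theta})$-bi-Lipschitz. This follows by differentiating the squared distance between two trajectories.

**A single stage.** We show by induction that

$$G_j\text{ is closed, and on it }|s|\le r_j\text{ and }t_i/w_i+\xi_i\text{ is typical for all }i\ge j.\tag{2}$$

This holds for $j=1$. Assume it for $j$, and write $\Delta=\mathrm{dist}(x,G_j)$.

The graded field vanishes unless $\Delta\le r_j/(4\rho)$. In that region, $|s|\le r_j+\Delta\le r_j/\rho=w_jR$. By Lemma 7 with $t_0=t$, the symmetric part of $Dv_j$ has norm at most $10\varepsilon$ there. Lemma 8(a), applied at a nearest point of $G_j$, gives $|v_j(x)|\le2(r_j+\Delta)$.

Put $\Lambda=\log(1/(200\rho))$. The gradient of $\chi(\Delta/r_j)$ vanishes for $\Delta<50r_j$, and otherwise has norm at most $1/(\Lambda\Delta)$ almost everywhere. It therefore contributes at most $3/\Lambda$ to the derivative of the graded field. So that field is Lipschitz, and

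$$T_j\text{ is }(e^{2\lambda},e^{2\lambda})\text{-bi-Lipschitz},\qquad\lambda=10\varepsilon+3/\Lambda.\tag{3}$$

Note that $\lambda\to0$ as $\varepsilon\to0$. We assume $e^{2\lambda}\le2$.

Let $Q_j$ be the time-$\pi/2$ flow of the ungraded field $v_j$. By Lemma 8(a), a trajectory of $v_j$ that starts within $r_j$ of $G_j$ stays where $\chi=1$. Hence

$$T_j=Q_j\quad\text{on the $r_j$-neighborhood of }G_j.\tag{4}$$

Lemma 8(c) now gives (2) for $j+1$, because $T_j$ does not change later blocks. In the end, $|s|\le\rho^n\le2^{-n}$ on $\Phi(G)$, which is part 2.

The graded field has size at most $r_j/\rho$. So $\Phi$ moves each point by at most $\sum_j2r_j/\rho\le4/\rho$.

**At most one partial turn.** Fix any $x\in\mathbb R^N$, and set $x_1=x$ and $x_{j+1}=T_j(x_j)$. Call stage $j$ *live* if $\mathrm{dist}(x_j,G_j)\le r_j/(4\rho)$. A stage that is not live is the identity near $x_j$.

If stage $j+1$ is live, then $\mathrm{dist}(T_j(x_j),T_j(G_j))\le r_j/4$. By (3), $\mathrm{dist}(x_j,G_j)\le r_j/2$. Thus stage $j$ is also live, and by (4) it equals $Q_j$ near $x_j$.

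Consequently, either $\Phi$ is the identity near $x$, or there is a last live stage $p$ and

$$\Phi=T_p\circ Q_{p-1}\circ\cdots\circ Q_1\quad\text{near }x.$$

**Complete turns do not accumulate distortion.** Take a unit tangent vector at $x$. Let $a_0$ be its $s$-component and $h_j$ its $t_j$-component. Let $a_j$ be its $s$-component after applying the derivatives of $Q_1,\ldots,Q_j$.

The component $h_j$ is unchanged before stage $j$, and rescaling does not affect derivatives. So Lemma 8(b) gives $|a_j|\le\frac12|a_{j-1}|+2|h_j|$ for $j<p$. Then $|a_j|^2\le\frac12|a_{j-1}|^2+8|h_j|^2$, and summing yields

$$\sum_{j=0}^{p-1}|a_j|^2\le2|a_0|^2+16\sum_j|h_j|^2\le16.$$

By the second inequality of Lemma 8(b), the squared length of the tangent vector changes in total by at most

$$C\varepsilon\sum_{j=1}^{p-1}\big(|a_{j-1}|^2+|h_j|^2\big)\le17C\varepsilon.$$

Combine this with (3) for $T_p$. At every point, $\Phi$ and $\Phi^{-1}$ have local Lipschitz constant at most $e^{2\lambda}(1+C\varepsilon)$. Both are defined on all of $\mathbb R^N$, so integration along segments makes these bounds global. Taking $\varepsilon=e^{-C/\eta}$ proves part 1. $\square$

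### B.2 Proof of Theorem 3

Set $N=d-1$, $m=\lceil8\log k\rceil$, $\beta=1/400$, and $\nu=\sum_jP_j$. We use the standard bound that a cap $\{\langle x,u\rangle\ge1/2\}$ of the unit sphere of $\mathbb R^d$ has normalized area at most $e^{-d/8}$.

**Charts.** Let $\psi$ be a stereographic projection onto an equatorial hyperplane, identified isometrically with $\mathbb R^N$. With $[x]=\sqrt{1+|x|^2}$,

$$|\psi^{-1}(x)-\psi^{-1}(y)|=\frac{2|x-y|}{[x][y]}.\tag{5}$$

Suppose $H$ is an $(L,M)$-bi-Lipschitz homeomorphism of $\mathbb R^N$ with $c[x]\le[H(x)]\le C[x]$. For any two such charts $\psi,\psi'$, equation (5) shows that $\psi'^{-1}\circ H\circ\psi$ extends to a $(CL,CM)$-bi-Lipschitz homeomorphism of the sphere.

We build $H$ from a bounded number of maps. Each is either linear with absolute bi-Lipschitz constants or moves points by at most $C$. So the condition on $[H(x)]$ will hold.

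**Step 1: Project.** By averaging, there is a pole $u$ whose cap $\{\langle x,u\rangle\ge1/2\}$ has $\nu$-mass at most $ke^{-d/8}\le\delta/2$. Put this cap in $E$, and let $\psi$ be the projection from $u$. Outside the cap, $|\psi(x)|\le\sqrt3$.

The first factor of $H$ is $x\mapsto x/2$. The remaining parts of the $X_j$ now lie in the unit ball, at mutual distance at least $\gamma/4$.

**Step 2: Free $m$ coordinates.** For a large absolute constant $C_0$, define

$$n_0=\left\lceil\log_2\frac8{\beta\gamma}\right\rceil,\qquad n=\min\left(n_0+1,\left\lfloor\frac d{C_0\ell}\right\rfloor\right),\qquad q=\left\lceil\frac{n_0}{n-1}\right\rceil.$$

The hypothesis on $d$ ensures $n\ge2$. Let $\delta'=\delta/(2kq)$. Since $n,q\le n_0+1\le C\log(1/\gamma)$, we have $m+\log(n/\delta')\le C\ell$. So Theorem 1 applies with $\eta=1$ and failure probability $\delta'$, provided $C_0$ is large enough.

Compose $q$ copies of that construction, with the $i$th conjugated by scaling so that it takes $|s|\le2^{-n(i-1)}$ to $|s|\le2^{-ni}$ on its good set. Fix their random shifts one copy at a time. By Fubini's theorem, each can be fixed so that the surviving points outside its good set have $\nu$-mass at most $k\delta'$. Add those points to $E$. Then $\nu(E)\le\delta$.

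The composition moves points by at most $C$, since the scales decrease geometrically. It is $(M,M)$-bi-Lipschitz, where

$$M=2^q\le2\gamma^{-C\ell/d}.$$

Put $\gamma'=\gamma/(8M)$, and call the current image of $X_j\setminus E$ *cluster $j$*. The clusters are at mutual distance at least $2\gamma'$. On them, $|s|\le2^{-nq}\le\beta\gamma'$ and $|t|\le C$. Their projections $Y_j$ to the $t$-coordinates are therefore at mutual distance at least $\gamma'$.

**Step 3: Write and stretch the label.** Choose unit vectors $a_1,\ldots,a_k\in\mathbb R^m$ at mutual distance at least $1$. They exist because, by the cap bound, a maximal such set has at least $e^{m/8}\ge k$ elements. Apply the shear

$$s\mapsto s+\sum_j\big(\gamma'-2\,\mathrm{dist}(t,Y_j)\big)_+\,a_j.$$

At most one summand is nonzero at any $t$, so the sum is $2$-Lipschitz and bounded by $\gamma'$. On cluster $j$ we now have $|s-\gamma'a_j|\le\beta\gamma'$.

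Let $\Pi$ be the nearest-point projection onto the ball of radius $2$ in $\mathbb R^m$. Apply the radial homeomorphism

$$s\mapsto s+\Pi\big((1/\gamma'-1)s\big).$$

Since $\Pi$ is monotone and $1$-Lipschitz, this map is $(1/\gamma',1)$-bi-Lipschitz. It moves points by at most $2$ and equals $s/\gamma'$ for $|s|\le2\gamma'$.

Finally, multiply $t$ by a small absolute constant. Cluster $j$ then satisfies $|s-a_j|\le\beta$ and $|t|\le\beta$.

**Step 4: Move the clusters.** Let $\psi'$ be the stereographic projection from $-e_1$, and set $u_j=\psi'(e_j)$. Then $u_1=0$, and the other $u_j$ are distinct standard basis vectors.

Lemma 5, with $b=N$ and $\varepsilon=1/4$, gives an $N\times m$ matrix with orthonormal columns and rows of length at most $1/4$. Compose $\psi'$ with an orthogonal matrix whose first $m$ rows are these columns, and update the $u_j$. Now $|s(u_j)|\le1/4$, so the vectors $t(u_j)$ are at mutual distance at least $1/2$.

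Let $\varphi$ equal $1$ on $[0,1/8]$, vanish on $[1/4,\infty)$, and be linear in between. Apply, in order, the shears

$$t\mapsto t+\sum_j\varphi(|s-a_j|)\,t(u_j),\qquad s\mapsto s+\sum_j\varphi(|t-t(u_j)|)\,(s(u_j)-a_j).$$

Each sum has at most one nonzero term at any point. So both shears have absolute bounds on their bi-Lipschitz constants and displacements. They bring cluster $j$ to within $2\beta$ of $u_j$.

This completes $H$. The resulting homeomorphism $F_0=\psi'^{-1}\circ H\circ\psi$ of the sphere is $(CM^2/\gamma,\,CM)$-bi-Lipschitz. By (5), it maps $X_j\setminus E$ to within $4\beta=0.01$ of $e_j$.

**Step 5: Make the means exact.** Let $\mathcal Z$ be the compact convex set of tuples $z=(z_1,\ldots,z_k)$ with $z_j\in e_j^\perp$ and $|z_j|\le0.6$. Define

$$y_j=z_j+\sqrt{1-|z_j|^2}\,e_j,\qquad B_j=\frac{\arcsin|z_j|}{|z_j|}\,(z_je_j^\top-e_jz_j^\top),$$

with $B_j=0$ when $z_j=0$. The rotation $e^{B_j}$ takes $e_j$ to $y_j$ through an angle below $37^\circ$.

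Choose $C$-Lipschitz functions $\varphi_j$ from the sphere to $[0,1]$ that equal $1$ within $40^\circ$ of $e_j$ and vanish beyond $44^\circ$. Their supports are disjoint, so $\sum_j\varphi_j(x)B_jx$ is a $C$-Lipschitz tangent field. Its time-one flow $W_z$ is $(C,C)$-bi-Lipschitz and depends continuously on $z$.

A trajectory of $x'=B_jx$ that starts within $0.01$ of $e_j$ stays in the $40^\circ$ cap until time one. Thus $W_z=e^{B_j}$ on such starting points. So $W_z\circ F_0$ maps $X_j\setminus E$ into that cap, and to within $0.01$ of $y_j$.

Put $p_j=P_j(X_j\setminus E)\ge0.65$, and define $g_j(z)$ by

$$\int W_z\circ F_0\,dP_j=p_j\big(y_j+g_j(z)\big).$$

Then $g_j$ is continuous, and

$$|g_j(z)|\le0.01+\frac{1-p_j}{p_j}\le0.55.$$

Let $g_j^\perp$ be the component of $g_j$ orthogonal to $e_j$. The map $z\mapsto(-g_j^\perp(z))_j$ sends $\mathcal Z$ continuously into itself, so Brouwer's theorem gives a fixed point. At that point, the $j$th mean has no component orthogonal to $e_j$. Its component along $e_j$ is at least $0.65\,(0.8-0.55)>1/10$.

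For this $z$, let $F$ be the positively homogeneous extension of $W_z\circ F_0$ to $\mathbb R^d$. It preserves norms. For unit vectors $x,y$ and scalars $a,a'\ge0$,

$$|ax-a'y|^2=(a-a')^2+aa'|x-y|^2,$$

so the extension keeps any Lipschitz bound that is at least $1$, and the same holds for its inverse. Hence $F$ has distortion at most $CM^3/\gamma\le C\gamma^{-1-C\ell/d}$. $\square$
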